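# Byzantine Agreement and Stochastic Gradient Descent Without a Master

Claude

*Autonomous unpublished manuscript*

## Abstract

The `ByzantineSGD` algorithm of Alistarh, Allen-Zhu and Li relies on a master that never fails. We determine, up to logarithmic factors, how many rounds it costs to do without one. There are $m$ machines, and the good ones must output the same approximate minimizer. An adversary who sees everything controls an $\alpha$-fraction of the machines, chooses at most $b$ of those during the run, and may crash $k$ more. The cost is additive, and it equals the round complexity of randomized Byzantine agreement, which we prove is

$$\widetilde\Theta\Big(1+\alpha b+\alpha^2k+(\alpha k)^{2/3}+\frac{k}{\sqrt m}\Big).$$

Tight bounds were previously known for each kind of fault in isolation. Their combination is much worse. A constant fraction of Byzantine machines fixed in advance costs $O(\log m)$ rounds, and a constant fraction of crashes costs $O(\sqrt m)$ rounds, but together they cost $\widetilde\Theta(m)$ rounds.

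## 1 Introduction

How much of the speed of a large system survives when its machines cannot be trusted? Alistarh, Allen-Zhu and Li [1] answered this question for convex stochastic optimization. With an $\alpha$-fraction of Byzantine workers, $\widetilde\Theta\big(\frac1{\varepsilon^2m}+\frac{\alpha^2}{\varepsilon^2}\big)$ samples per worker are necessary and sufficient for accuracy $\varepsilon$, apart from a deterministic $1/\varepsilon$ term.

That answer exempts one machine from failure. The master performs two services:

- FILTERING: it limits the influence of dishonest reports.
- DECIDING: it names the single model that everyone will use.

Any machine can filter for itself. Deciding is an instance of Byzantine agreement [2], whose randomized complexity was understood only for faults of a single kind. A training system typically faces a mixture: some participants are compromised from the outset, and others can be knocked offline during the run. We settle the mixed case.

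### 1.1 The Model

There are $m$ machines, communicating in synchronous rounds over point-to-point links. The adversary is computationally unbounded and sees every sample and coin as soon as it is drawn. It has three budgets:

- at most $\alpha m$ machines are ever Byzantine;
- at most $b\le\alpha m$ of them are corrupted after the start;
- at most $k$ machines are crashed, at times it chooses during the run.

The fault model of [1] has $b=k=0$. All surviving good machines must produce *identical* outputs. This requirement matters whenever a discrete decision is derived from the model.

### 1.2 Our Results

Throughout, let

$$\mathcal R\overset{\rm def}=1+\alpha b+\alpha^2k+(\alpha k)^{2/3}+\frac k{\sqrt m}.$$

> **Theorem 1** (informal). *Byzantine agreement can be solved in $\widetilde O(\mathcal R)$ rounds. For a smooth convex objective, machines that draw at most one sample per round can agree on an $\varepsilon$-approximate minimizer in*
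> $$\widetilde O\Big(\frac1\varepsilon+\frac1{\varepsilon^2m}+\frac{\alpha^2}{\varepsilon^2}+\mathcal R\Big)\ \text{rounds.}$$

The first three terms are those of [1]. Our main result is that the last term is necessary.

> **Theorem 2** (informal). *Every protocol for Byzantine agreement needs $\Omega(\mathcal R/\log^3m)$ rounds, even to succeed with probability $1/100$. The same holds for agreeing on an approximate minimizer of a linear function of one variable, however many samples are drawn per round.*

| faults | earlier bounds | this paper |
|---|---|---|
| $b=k=0$ | $O(\log m)$ [3, 4] | $\widetilde\Theta(1)$ |
| $\alpha=0$ | $\widetilde\Theta(1+k/\sqrt m)$ [5] | same |
| $b=\alpha m,\ k=0$ | $\widetilde\Theta(1+\alpha^2m)$ [6, 7] | same |
| constant $\alpha$, $b=0$ | $\widetilde\Omega(k/\sqrt m)$ [5] | $\widetilde\Theta(1+k)$ |
| constant $\alpha$, $k=0$ | $\widetilde\Omega(b^2/m)$ [7] | $\widetilde\Theta(1+b)$ |
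| general | $\widetilde\Omega(b^2/m+k/\sqrt m)$ | $\widetilde\Theta(\mathcal R)$ |

Table 1: Rounds of randomized Byzantine agreement with full information.

*Remark 1.1.* For constant $\alpha$, the adversary needs only $O(\log^3m)$ crashes per round of delay. For example, $m^{0.4}$ faults alone cost $\widetilde O(1)$ rounds, even if they are adaptive and Byzantine. On top of the static faults of [1], $m^{0.4}$ crashes cost $\widetilde\Theta(m^{0.4})$ rounds. The Byzantine machines in this attack follow the protocol, except that they bias their random draws.

*Remark 1.2.* We do not optimize logarithms or the tolerated fraction of faults. For $\alpha<1/\log^3m$, our agreement protocol uses exponential local computation. Our optimization protocol evaluates each sample at up to $m$ query points. Theorem 2 does not apply if nearby outputs are acceptable in place of identical ones.

### 1.3 Our Techniques and Algorithms

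**Upper bound.** In a committee of $n$ machines, everyone flips a coin in each round and takes the sign of the sum. To spoil a round, the adversary must move the sum by about $\sqrt n$. Following the principle of [1], each machine filters the others using their entire histories. The Byzantine members can then spoil only $\widetilde O(\alpha^2n)$ rounds, and crashes can spoil $O(k/\sqrt n)$. Minimizing the total over $k+b/\alpha\lesssim n\le m$ gives $\mathcal R$. The remaining difficulty is to select a committee without letting the adversary exchange crashes for Byzantine seats.

**Lower bound.** We show that the adversary can hold the *average output* of any short protocol near a number that depends smoothly on the inputs. For some inputs that number is near zero, which contradicts agreement. There are three steps.

- We assign each configuration a value that no single machine can change much. Wherever this smoothing alters the value, a few crashes make up the difference.
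- We keep the value in place by slightly tilting every machine's random draws. A hidden random set of static Byzantine machines reproduces this tilt *exactly*, provided that no machine has been tilted too much.
- We retire each machine at a rate proportional to the squared size of its tilt. Retirements disturb the value, but the same tilt supplies a restoring force that pays for them.

### 1.4 Related Work

**Byzantine optimization.** Work following [1], such as [8, 9], usually keeps the trusted master. El-Mhamdi et al. [10] remove it and ask for approximately equal outputs.

**Byzantine agreement.** The closest result is due to Efron [7]. He proves an $\Omega(t^2/(m\log m))$ lower bound for $t$ adaptive corruptions, nearly matching the protocols of Chor and Coan [11] and of Dufoulon and Pandurangan [6]. His proof forces a rare event by corrupting machines after seeing their coins. That is unavailable when $b=0$, and our proof is different. In the fully adaptive case and the crash-only case, the earlier bounds have better logarithmic factors than ours.

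**Borrowed ideas.** Hiding a gentle bias in a random coalition, and redrawing a party's membership once it has been influential, are ideas of Haitner and Karidi-Heller [12]. Backward induction with hidden coins appears in Aspnes [13]. Lemma 5.4 adapts the concentration argument of Bar-Joseph and Ben-Or [5]. The recursion in Lemma 5.3 is the sensitivity preprocessing of Cummings and Durfee [14]. Withholding messages from one receiver at a time goes back to Fischer and Lynch [15].

Our protocol uses Rabin's coin-based framework [16], graded broadcast [17], Feige's lightest bin [18], samplers as in [19], and committees that rule on their own validity [3, 4]. Statistical tests on sets of coin flippers come from King and Saia [20]; see also [21]. We analyze the filter by the Rademacher–Menshov decomposition, and a similar recursion appears in [22].

### 1.5 Roadmap

Section 2 fixes the model. Section 3 gives the agreement protocol, and Section 4 applies it to optimization. Section 5 proves the lower bounds and can be read directly after Section 2.

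## 2 Preliminaries

We write $\Lambda=\ln m$. We assume that $m$ exceeds an absolute constant, $\alpha\le10^{-3}$ and $k\le10^{-3}m$. The notation $\widetilde O$ hides powers of $\log m$ and, for optimization, of $\log(1/\varepsilon)$.

### 2.1 Agreement and Optimization Without a Master

A machine is *active* while it is neither corrupted nor crashed. It is *honest* if it is never corrupted, and *good* if it remains active to the end. The initial Byzantine set may be random, but it is independent of the machines' randomness.

In each round, the active machines draw fresh independent randomness and prepare messages. The adversary sees all of this and may then corrupt or crash machines. It writes the Byzantine machines' messages, and it chooses which messages of a newly crashed machine arrive. A crashed machine is silent afterwards. All other messages arrive. Message length is unrestricted.

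In **agreement**, each machine has an input in $\{-1,1\}$. The good machines must output a common bit, and this bit must be their input if their inputs coincide.

In **optimization**, $f=\mathbb E_{s\sim\mathcal D}[f_s]$ is convex and $1$-smooth, and $\|\nabla f_s(x)-\nabla f(x)\|\le1$ on the unit ball. Let $x^*$ minimize $f$ on that ball. The good machines must output a common point $x$ of the ball with $f(x)-f(x^*)\le\varepsilon$.

### 2.2 Useful Inequalities

**Lemma 2.1** (Pinelis [23]). *If $X_1,\dots,X_N$ are martingale differences in a Euclidean space with $\|X_j\|\le1$, then $\Pr\big[\|\sum_jX_j\|^2>2N\ln(2/\delta)\big]\le\delta$.*

**Lemma 2.2** (McDiarmid [24]). *In a product of $n$ finite probability spaces, any two events of probability at least $m^{-3}$ contain points at Hamming distance at most $\sqrt{6n\Lambda}$.*

**Fact 2.3.** *Suppose that, conditionally on the past, each of $H_1,\dots,H_N$ is a sum of at least $g/4$ independent uniform signs. Except with probability $e^{-N/192}$, at least $N/16$ of them are at least $\sqrt g/4$.*

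*Proof.* Such a sum satisfies $\mathbb EH^4\le3(\mathbb EH^2)^2$. The Paley–Zygmund inequality and symmetry give $\Pr[H\ge\sqrt g/4]\ge3/32$. Now apply Chernoff's bound to the dominated binomial variable. □

## 3 An Agreement Protocol for Mixed Faults

**Theorem 3.1.** *Agreement can be solved in $\widetilde O(\mathcal R)$ rounds with failure probability $O(m^{-3})$.*

Replacing $k$ by $\max\{k,b\}$ changes $\mathcal R$ by at most a constant factor, because $b\le\alpha m$. In this section we therefore assume $b\le k$.

### 3.1 Agreement Inside a Committee

Consider $n\le m$ machines, of which at most $q$ are ever Byzantine. Let $r$ be the smallest power of two above $C(\Lambda+\Lambda^3q^2/n+k/\sqrt n)$, where $C$ is a large constant. Let $\tau=10(r+(q+6)\Lambda)$.

---

**Algorithm 1** `FilteredAgreement`, as run by one member

Initially the member's bit is its input, and $\mathsf{trusted}$ is the whole committee. For $t=1,\dots,r+1$:

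1. Draw a uniform sign. Send it, with the current bit, to all members.
2. Let $x_{t,i}$ be the sign received from $i$, or $0$ if none arrived. For a set $I$, let $x_I$ be the vector $\big(\sum_{i\in I}x_{s,i}\big)_{s\le t}$.
3. While some $I\subseteq\mathsf{trusted}$ with $|I|\le q$ has $\|x_I\|^2>16\tau|I|$, delete an inclusion-minimal such $I$ from $\mathsf{trusted}$.
4. Let $\Sigma_t=\sum_{i\in\mathsf{trusted}}x_{t,i}$. Take the threshold $0.6n$ if $\Sigma_t\ge0$, and $0.4n$ otherwise.
5. Set the bit to $1$ if the number of received bits equal to $1$ reaches the threshold, and to $-1$ otherwise.

Output the final bit.

---

**Lemma 3.2.** *If $q\le7n/\Lambda^3$ and $q+k\le n/100$, then Algorithm 1 solves agreement with failure probability $O(m^{-5})$.*

*Proof.* Let $y_{t,i}$ be the sign drawn by $i$ if it is active at the start of round $t$, and $0$ otherwise. Put $H_t=\sum_iy_{t,i}$, and define $y_I$ like $x_I$. We consider rounds $t\le r$.

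*Concentration.* For a fixed nonempty $I$, the conditional expectation of $\exp\big((\sum_{i\in I}y_{t,i})^2/(4|I|)\big)$ is at most $\sqrt2$. By Markov's inequality and a union bound, except with probability $m^{-6}$,

$$\|y_I\|^2\le4\big(r+(q+6)\Lambda\big)|I|\qquad\text{for all }|I|\le q.$$

Fix a receiver, and consider the rounds during which it is active. For an honest sender, $x$ and $y$ differ only in the round of its crash. Hence

$$\|x_I\|^2\le2\|y_I\|^2+2|I|^2\le\tau|I|\qquad\text{for honest sets with }|I|\le q.\tag{3.1}$$

*Few honest machines are deleted.* Let $B$ be the final Byzantine set. If a deleted set $I$ contains an honest machine, then minimality and (3.1) give

$$4\sqrt{\tau|I|}<\|x_I\|\le\sqrt{\tau|I|}+4\sqrt{\tau|I\cap B|}.$$

So every deleted set has a Byzantine majority, and at most $q$ honest machines are deleted in total.

*The total error is small.* Let $G_t$ be the trusted set used in step 4. Then

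$$\Sigma_t-H_t=\sum_{i\in B\cap G_t}x_{t,i}-\sum_{i\notin B\cup G_t}x_{t,i}-\sum_{i\in B}y_{t,i}+\sum_{i\notin B}(x_{t,i}-y_{t,i}).$$

Regard the four terms as vectors indexed by $t$. The fourth has $\ell_1$-norm at most $k$, and the third has Euclidean norm at most $\sqrt{\tau q}$.

Each machine contributes to the first term during a prefix of $[r]$. Split that prefix into dyadic intervals of distinct lengths, and let $I_Q$ be the set of machines that use the interval $Q$. The set $I_Q$ survived step 3 in the last round of $Q$, so its contribution on $Q$ has squared norm at most $16\tau|I_Q|$. For each fixed length, the intervals are disjoint and so are the sets $I_Q$. The first term therefore has norm at most $4\sqrt{\tau q}\log_2(2r)$. The same argument, using suffixes and (3.1), bounds the second term. By Cauchy–Schwarz,

$$\sum_t|\Sigma_t-H_t|\le O\big(\Lambda r\sqrt q+\Lambda^{3/2}q\sqrt r\big)+k<\frac{r\sqrt n}{640}.\tag{3.2}$$

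*Agreement.* At the start of round $t$, let $h$ active members hold the bit $1$. Every receiver's count is within $n/100$ of $h$. One of the two thresholds is at distance at least $0.1n$ from $h$, so all receivers that use it adopt the same bit. Let $\sigma_t$ be the sign that selects this threshold. It is determined before the round's draws.

By Fact 2.3, except with probability $m^{-5}$, at least $r/16$ rounds have $\sigma_tH_t\ge\sqrt n/4$. Summing (3.2) over receivers shows that, in one of these rounds, at most $n/10$ active receivers have $|\Sigma_t-H_t|\ge\sqrt n/4$. After that round at least $0.89n$ active members hold the same bit. From the next round on, all active members hold that bit, whichever threshold they use. The last observation also proves validity. □

### 3.2 Choosing a Committee

In the selection stage, each machine announces a few random entries, in separate rounds. A *table* lists at most one entry per machine and round. It is *legal* if it contains every entry whose sender was active throughout the sending round, and lists for honest machines only entries that they actually drew. Many tables may be legal for one execution.

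**Lemma 3.3.** *There are a selection stage of $\widetilde O(\mathcal R)$ rounds and a map from tables to committees with the following property. Except with probability $O(m^{-3})$, every legal table gives a committee that has a good majority and can solve agreement in $\widetilde O(\mathcal R)$ rounds, with failure probability $O(m^{-5})$.*

*Proof.* Suppose that every machine announces a uniform bin in $[J]$, and put $n_1=m/J$. Except with probability $m^{-4}$, each bin is drawn by at least $(1-\alpha)n_1-\sqrt{10n_1\Lambda}$ initially active machines. All but $2k$ of these are good. In any legal table, the lightest bin has at most $n_1$ members, so the number of its members that are not good is at most

$$\alpha n_1+\sqrt{10n_1\Lambda}+2k.\tag{3.3}$$

*Easy cases.* If $\alpha\ge\Lambda^{-3}$, choose $J$ so that $n_1$ is a large constant multiple of $k+\Lambda$, or take $J=1$ if that exceeds $m$. The lightest bin is then at least $99\%$ good. It can run a deterministic protocol [2] in $O(k+\Lambda)=\widetilde O(\mathcal R)$ rounds. If $\alpha<m^{-1/2}$, use all $m$ machines and Lemma 3.2.

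In the remaining range we may assume $\alpha k\ge\Lambda$, since raising $k$ to $\lceil\Lambda/\alpha\rceil$ multiplies $\mathcal R$ by $O(\Lambda)$. Choose large constants $C_1\ll C_2\ll C_3$, and put

$$K=\big\lceil C_3\max\{k,\ b/\alpha,\ (k/\alpha^2)^{2/3}\}\big\rceil.$$

Then $\alpha^2K+k/\sqrt K=O(\mathcal R)$. If $K\ge m$, again use all machines. Otherwise, by Lemma 3.2, it suffices to select $K$ machines of which at most $6\alpha K$ are initially Byzantine.

*The seed.* Set

$$J=\max\{1,\lfloor\alpha m/k\rfloor\},\quad G=\lceil C_1\alpha^2n_1\rceil,\quad g=n_1/G,\quad r_0=\lceil C_2\alpha k/G\rceil,\quad\ell=Gr_0.$$

Since $\min\{m,k/\alpha\}\le n_1\le2k/\alpha$, we have

$$\frac1{2C_1}\le\alpha^2g\le\frac1{C_1},\qquad C_2\alpha k\le\ell\le(C_2+4C_1)\alpha k,\qquad r_0=O(1+k/\sqrt m).$$

The lightest bin has at most $7\alpha n_1$ Byzantine members. This follows from (3.3) if $J\ge2$, and is immediate if $J=1$.

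Each machine first announces a uniform pair (bin, group) in $[J]\times[G]$. It then announces a fresh uniform sign in each of $r_0$ rounds. A *cell* is a pair consisting of a group and one of these rounds. Given a table, sum the listed signs of the lightest bin's members in each cell. The signs of these $\ell$ sums form the table's *seed*, with zero counted as positive.

*From seeds to committees.* Assign to each seed a $K$-subset of $[m]$, so that every set of at most $\alpha m$ machines has more than $6\alpha K$ members in the subsets of fewer than $m$ seeds. A random assignment fails with probability at most $2^m2^{\ell m}2^{-6\alpha Km}<1$, so such an assignment exists. The initial Byzantine set thus determines fewer than $m$ *bad* seeds.

*No legal table has a bad seed.* Since $g=\Omega(\Lambda^6)$, except with probability $m^{-4}$ every pair (bin, group) is drawn by at least $g/2$ initially active machines. Fix a bin and a bad seed $\sigma$. At most $8k/g\le G/2$ of the bin's groups ever have fewer than $g/4$ active members.

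Let $H_c$ be the sum of the signs drawn in cell $c$ by the members active at the start of its round. By Fact 2.3, except with probability $e^{-\ell/384}$, at least $\ell/32$ cells have $\sigma_cH_c\le-\sqrt g/4$. To produce $\sigma$, a table must then alter the sums by at least $\ell\sqrt g/128$ in total. If this bin is the lightest in a legal table, the total alteration is at most

$$14\alpha n_1r_0+k\le\ell\sqrt g\Big(\frac{14}{\sqrt{C_1}}+\frac{\sqrt{2C_1}}{C_2}\Big)<\frac{\ell\sqrt g}{128}.$$

A union bound over at most $m^2$ pairs of a bin and a bad seed finishes the proof, because $\ell\ge C_2\Lambda$. □

### 3.3 The Full Protocol

To *gradecast* a value, its sender sends it to everyone. Each receiver echoes it to everyone, provided that it passes the receiver's local test, if there is one. Each machine holds the most frequent echo. Its grade is the number of thresholds among $0.7m$, $0.8m$ and $0.9m$ reached by that echo's count. At most $0.002m$ machines fail, so the following hold among active machines.

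- **(G1)** A value that is sent to all and passes all their tests is held with grade $3$.
- **(G2)** If one machine holds a value with grade $j\ge2$, all hold it with grade at least $j-1$.
- **(G3)** A value held with positive grade was received from the sender, and approved, by some good machine.

*Proof of Theorem 3.1.* Gradecast every announcement of the selection stage. Each machine $j$ then gradecasts its *proposal*, the table of entries that it holds with grade at least $2$. A receiver approves a proposal if it contains all the receiver's grade-$3$ entries and only entries of positive grade. By (G2), proposals of good machines are approved by all active machines. By (G1) and (G3), every proposal held with positive grade is legal.

For every $j$ in parallel, the members of the committee given by proposal $j$ run two agreements. One is on whether they hold that proposal with grade $3$, and the other is on their input bits. They report both results to everyone. A machine *accepts* $j$ if it holds the proposal with grade at least $2$ and a majority of the committee reports "yes" for the first agreement. It outputs the majority report of the second agreement for the smallest accepted $j$.

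Suppose that some good machine holds proposal $j$ with grade at least $2$. Then the proposal is legal and known to all active machines. Except with total probability $O(m^{-3})$, all such committees succeed. If the first result is "yes", then some good member had grade $3$, and every good machine accepts $j$. If it is "no", none does. The good machines therefore accept the same set of proposals, and this set includes the proposals of all good machines. Agreement and validity follow from those of the first accepted committee. □

## 4 ByzantineSGD Without a Master

**Theorem 4.1.** *Optimization can be solved in $\widetilde O\big(\frac1\varepsilon+\frac1{\varepsilon^2m}+\frac{\alpha^2}{\varepsilon^2}+\mathcal R\big)$ rounds, with at most one sample per machine per round and failure probability $O(1/m)$.*

We first check that the filter of [1] tolerates our additional faults. Put $\nu=\alpha+m^{-1/2}$.

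**Lemma 4.2.** *In each of $T$ iterations, let the active machines send a good receiver conditionally independent vectors $Y_{t,i}$, with a common conditional mean $\mu_t$ and $\|Y_{t,i}-\mu_t\|\le1$. The receiver can maintain sets $G_t$ of size at least $m/2$ such that, except with probability $m^{-4}$, the errors $e_t=\frac1m\sum_{i\in G_t}(Y_{t,i}-\mu_t)$ of the received vectors satisfy*

$$\Big\|\sum_te_t\Big\|=\widetilde O(\nu\sqrt T+1),\qquad\sum_t\|e_t\|^2=\widetilde O(\nu^2T+1).$$

*Here $\widetilde O$ hides powers of $\log(mT)$.*

*Proof.* Let $\Delta_{t,i}$ be the true noise of machine $i$ if it is active when the iteration's samples are drawn, and $0$ otherwise. By Lemma 2.1, we may assume that all running sums $\sum_{s\le t}\Delta_{s,i}$ have norm at most some $\mathfrak T=\widetilde O(\sqrt T)$. We may also assume that $\|\sum_i\Delta_{t,i}\|=\widetilde O(\sqrt m)$ for all $t$, and that $\|\sum_{t,i}\Delta_{t,i}\|=\widetilde O(\sqrt{mT})$.

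Drop a machine permanently if it falls silent. Also drop it unless more than $m/2$ machines are within $2$ of it in the current vector and within $2\mathfrak T$ of it in the running sum. Honest machines stay until they crash. Every retained machine is close to a good one, so its current error is at most $3$ and its cumulative error is at most $3\mathfrak T$.

The vector $me_t$ is obtained from $\sum_i\Delta_{t,i}$ by removing the Byzantine machines' true noise, adding their retained errors, and removing terms withheld in a crash. The first two changes have norm $O(\alpha m)$ per iteration and $O(\alpha m\mathfrak T)$ cumulatively. The third involves at most $k\le m$ terms over the whole run. Both bounds follow. □

*Proof of Theorem 4.1.* Every machine acts as the master of its own run, and each worker uses one fresh sample to answer all queries of an iteration. Starting from $x_1=0$, a master projects $x_t-\frac\eta m\sum_{i\in G_t}\nabla_{t,i}$ onto the ball to obtain $x_{t+1}$. Here $\nabla_{t,i}$ is the gradient reported by $i$.

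Let $d_t=\frac1m\sum_{i\in G_t}(\nabla_{t,i}-\nabla f(x_t))$, and let $\bar x$ be the average of $x_2,\dots,x_{T+1}$. For $\eta\le1/2$ and any sets with $|G_t|\ge m/2$, inequality (3.5) of [1] gives

$$f(\bar x)-f(x^*)\le\frac1{\eta T}+\frac2T\Big|\sum_t\langle d_t,x_t-x^*\rangle\Big|+\frac{2\eta}T\sum_t\|d_t\|^2.$$

Choose $G_t$ by applying Lemma 4.2 to $(\nabla_{t,i},\langle\nabla_{t,i},x_t\rangle)/\sqrt2$, and take $\eta=\min\{1/2,1/(\nu\sqrt T)\}$. The right side is $\widetilde O(1/T+\nu/\sqrt T)$. This is at most $\varepsilon/2$ for some $T=\widetilde O(1/\varepsilon+\nu^2/\varepsilon^2)$.

Each machine now sends its result to everyone. With fewer than $m/3$ faults, agreement on arbitrary values reduces to binary agreement in two extra rounds [25]. So $m$ parallel uses of Theorem 3.1 give a common list $y_1,\dots,y_m$ containing every good machine's result. Replace invalid entries by $0$.

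Using $T$ fresh samples per machine, apply Lemma 4.2 to the numbers $f_s(y_j)-f_s(0)$, for each $j$. After enlarging $T$ by a constant factor, every good machine knows every $f(y_j)-f(0)$ to within $\varepsilon/8$. It votes for $j$ if its estimate is within $\varepsilon/4$ of its smallest estimate. Run agreement on the vote for each $j$, and output the first approved point.

The best point on the list receives all good votes, so some point is approved. Any approved point received a good vote, so its value is within $\varepsilon/2$ of the best. □

## 5 Lower Bounds in Agreement and Optimization

In this section each random draw comes from a finite set of arbitrary size. Let $c>0$ be a small absolute constant.

**Theorem 5.1.** *Let $1\le R\le c\mathcal R/\Lambda^3$. No $R$-round protocol solves agreement with probability at least $1/100$ for all inputs and adversaries. The same holds for optimization with $\varepsilon\le1/4$, even in dimension one and with any bounded number of samples per round.*

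We regard each machine as a state machine. In every round it draws a symbol, from a law determined by its state, and appends the symbol to its state. It then sends messages determined by its state and appends those it receives. Its final state determines an output $o_i\in\{-1,1\}$.

Our Byzantine machines will run this code on biased draws, or else imitate a crash. Define the *average output* as $\frac1m\sum_io_i$, where the sum is over the machines that have not crashed.

**Proposition 5.2.** *Let $1\le R\le c\mathcal R/\Lambda^3$. For every $R$-round protocol there is a function $u$ of the initial states such that:*

*(a) changing one machine's initial state changes $u$ by at most $1/10$;*

*(b) for any initial states, some adversary brings the average output within $1/4$ of $u$ with probability $1-O(1/m)$.*

*Proof of Theorem 5.1.* If the good machines agree on $o$, the average output is within $0.01$ of $o$. Suppose that the protocol succeeds with probability at least $1/100$. Then success and the event in (b) sometimes occur together, so $|u|\ge0.7$ for all inputs. Likewise, validity gives $u\ge0.7$ when all inputs are $1$, and $u\le-0.7$ when all are $-1$. Changing the inputs one at a time contradicts (a).

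For optimization, let $f_s(x)=sx$, where $s\in\{-1,1\}$ has mean $\mu\in[-\frac12,\frac12]$. Let $o_i$ be the sign of machine $i$'s output. Success forces opposite signs at $\mu=\frac12$ and $\mu=-\frac12$. Include in each state a hidden parameter $\mu_i$ that governs only that machine's samples. Move these parameters from $-\frac12$ to $\frac12$ in steps of size $\delta$, one machine at a time, keeping them within $\delta$ of each other.

The total number of samples is bounded. So for small $\delta$ and any adversary, each of these executions is within total variation distance $1/200$ of an execution with a common parameter. Agreement thus has probability at least $1/200$ at every step, and the same contradiction follows. □

By [1, Theorem 5.4 and Remark 5.2], $\widetilde\Omega\big(\frac1{\varepsilon^2m}+\frac{\alpha^2}{\varepsilon^2}\big)$ samples per machine are needed even with a master. Theorem 4.1 is therefore optimal up to logarithmic factors whenever its first term is dominated, for example when $\varepsilon\le\alpha^2+1/m$.

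It remains to prove Proposition 5.2. Fix

$$\beta=\frac{\max\{\alpha,m^{-1/2}\}}4,\quad\lambda=64\Lambda,\quad\gamma=\frac{6\Lambda}\beta,\quad\theta=\frac1{12\lambda\gamma},\quad\rho=\frac1{10\lambda\gamma^2}.$$

Note that $\rho\le\theta$, that $1/m\le\theta\le1/20$, and that $R\le m$.

We work in *corruption mode* if $\alpha b$ is the largest term of $\mathcal R$, and in *crash mode* otherwise. The adversary privately labels every uncrashed machine as *fresh* or *retired*. If $\alpha\ge m^{-1/2}$, all machines start fresh. If $\alpha<m^{-1/2}$, all start retired. In the latter case, the largest term of $\mathcal R$ is $k/\sqrt m$.

### 5.1 Three Lemmas

A *configuration* records the state and label of each uncrashed machine, and only the symbol $\bot$ for a crashed one. There are two *operations*: crashing a machine has price $\theta$, and retiring a fresh machine has price $\rho$. In corruption mode, the second operation is omitted throughout. A function on configurations is *smooth* if no operation changes it by more than the operation's price.

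**Lemma 5.3** (smoothing). *Let $w$ map a family of configurations, closed under operations, to $[-1,1]$. There is a smooth function $v$ into $[-1,1]$ with the following property. From every $C$, operations of total price at most $2$ lead to some $C'$ such that $v(C)$ lies between $w(C)$ and $w(C')$.*

*Proof.* Every operation decreases twice the number of fresh machines plus the number of retired ones. We define $v$ by induction on this quantity. Consider $[-1,1]$ together with the intervals

$$[\,v(oC)-\mathrm{price}(o),\ v(oC)+\mathrm{price}(o)\,],$$

where $o$ ranges over the operations applicable to $C$.

These intervals intersect pairwise. Operations on different machines commute, so their intervals both contain $v(oo'C)$. If $o$ retires a machine and $o'$ crashes the same machine, then both intervals contain $v(oC)$. All the centers lie in $[-1,1]$. Hence the common intersection is nonempty. Let $v(C)$ be its point nearest to $w(C)$. Then $v$ is smooth.

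If $w(C)>v(C)$, some operation satisfies $v(oC)=v(C)-\mathrm{price}(o)$. Apply it, and repeat while $w>v$. We stop at some $C'$ with $w(C')\le v(C')\le v(C)$, having paid $v(C)-v(C')\le2$. The case $w(C)<v(C)$ is symmetric. If $w(C)=v(C)$, take $C'=C$. □

**Lemma 5.4** (erasures). *Let $\omega$ have $n$ independent coordinates. Let $z$ be a real function, defined also on vectors with some coordinates erased. There is a number $w$ such that, with probability at least $1-2m^{-3}$, each of the outcomes $z\le w$ and $z\ge w$ can be reached from $\omega$ by at most $\sqrt{6n\Lambda}$ erasures.*

*Proof.* Let $z^-(\omega)$ and $z^+(\omega)$ be the smallest and largest reachable values. Choose the least $w$ with $\Pr[z^->w]\le m^{-3}$. Then $\Pr[z^-\ge w]>m^{-3}$. If also $\Pr[z^+<w]>m^{-3}$, Lemma 2.2 gives a point of each event, with the two points differing in at most $\sqrt{6n\Lambda}$ coordinates. Erasing those coordinates yields one vector on which both $z\ge w$ and $z<w$, a contradiction. □

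**Lemma 5.5** (mass near zero). *Let $g\in[-2,2]$ be a function of at most $m$ independent variables, each of which can change it by at most $2\theta$. Then*

$$\big(\mathbb Ee^{-\lambda|g|}\big)^{-1/2}\le e^{1/m}e^{\lambda|\mathbb Eg|/2}+m^3.$$

*Proof.* Let $p_0=\Pr[|g|\le\theta]$ and $p_\pm=\Pr[\pm g>\theta]$. If $p_0\ge m^{-4}$, then $\mathbb Ee^{-\lambda|g|}\ge e^{-\lambda\theta}m^{-4}\ge m^{-5}$, and we are done.

Otherwise, take two independent inputs and change the first into the second, one coordinate at a time. Every intermediate input has the original distribution. If $g$ starts above $\theta$ and ends below $-\theta$, it visits $[-\theta,\theta]$. Thus $p_+p_-\le mp_0<m^{-3}$. The larger of $p_\pm$ is at least $1/3$, so the smaller is at most $3m^{-3}$. It follows that $\mathbb E|g|\le|\mathbb Eg|+16m^{-3}$, and Jensen's inequality finishes the proof. □

### 5.2 The Value of a Configuration

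Within a round, we reveal the draws of the fresh machines first. A *middle configuration* is one in which some machines have made the current round's draw and the others have not. If every uncrashed machine of $D$ has drawn, let $\mathrm{next}(D)$ be the configuration reached when all their messages are delivered.

Let $u_{R+1}$ be the average output. For $t=R,\dots,1$, define three functions into $[-1,1]$.

1. For a middle configuration $C$, let $w_t(C)$ be the number given by Lemma 5.4. The coordinates are the outstanding draws, erasing a coordinate means crashing its machine, and $z=u_{t+1}\circ\mathrm{next}$.
2. Let $v_t$ be the smoothing of $w_t$ given by Lemma 5.3.
3. For a configuration $C$ at the start of round $t$, let $u_t(C)=\mathbb E\,v_t(C[\omega])$. Here $C[\omega]$ is $C$ after the fresh machines make unbiased draws $\omega$.

Crashing one machine changes $u_t$ by at most $\theta$. Consequently, any change to one machine changes $u_t$ by at most $2\theta$. So $u=u_1$ satisfies Proposition 5.2(a). Fix the initial states, and let $u^*$ be their value.

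**Claim 5.6.** *Let $C$ be a middle configuration with $n$ outstanding draws. With probability at least $1-4m^{-3}$ over those draws, the adversary can end the round in a configuration $C^+$ with*

$$|u_{t+1}(C^+)-u^*|\le\max\{|v_t(C)-u^*|,\ 2\theta\}.$$

*It uses operations of total price at most $2$, and at most $\sqrt{6n\Lambda}$ further crashes among those $n$ machines.*

*Proof.* Let $D$ be $C$ with the draws completed. Take $C'$ from Lemma 5.3, and apply Lemma 5.4 to both $C$ and $C'$. With the stated probability, there are $D^-$ and $D^+$, each obtainable from $D$ within the stated budget, such that

$$u_{t+1}(\mathrm{next}(D^-))\le v_t(C)\le u_{t+1}(\mathrm{next}(D^+)).$$

Join $\mathrm{next}(D)$ to each of $\mathrm{next}(D^\pm)$ by a path. First perform the operations one at a time, letting each crash occur after all of that machine's messages are delivered. Then withhold the newly crashed machines' messages from one receiver at a time.

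The adversary can realize every configuration on these paths within the budget. Consecutive configurations differ at one machine. So two of their values lie on either side of $v_t(C)$, each within $2\theta$ of it. Choose the lower one if $v_t(C)\ge u^*$, and the upper one otherwise. □

### 5.3 An Idealized Attack

We first let the adversary bias the draws of *all* fresh machines. Write $\mathbb E_0$ for expectation under unbiased draws, and let

$$\Phi(x)=e^{\lambda|x-u^*|/2}.$$

Each machine has a likelihood ratio $L_i$, initially $1$. Starting from a configuration $C$, round $t$ proceeds as follows.

1. **Tilt.** Put $h(\omega)=\Phi(v_t(C[\omega]))^{-2}$. The fresh machines draw, in index order, from the joint law with density $h/\mathbb E_0h$. Let $Z_i=\mathbb E_0[h\mid\omega_{\le i}]$ and $\xi_i=Z_i/Z_{i-1}$, so that $\xi_i$ is the conditional density of machine $i$'s draw. Multiply $L_i$ by $\xi_i$.
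2. **Mark.** Let $\chi_i=\mathbb E_0[(\xi_i-1)^2\mid\omega_{<i}]$. At machine $i$'s turn, independently of its draw, mark it with probability $\gamma^2\chi_i$. Let $N$ be the number of marks in the round. After all fresh machines have drawn, retire the marked ones in crash mode, or reset their ratios to $1$ in corruption mode.
3. **Deliver.** The remaining machines make unbiased draws. Apply Claim 5.6.

The adversary *gives up*, and stops interfering, in any of three events:

- a fresh machine is about to draw with $L_i<1-\beta/2$;
- $N>1/\rho$, in which case the marks are not acted on;
- the event of Claim 5.6 fails.

A *stint* of a machine runs from the start, or from a reset, until its next mark. There are at most $2m^2$ stints.

**Lemma 5.7.** *With probability $1-O(1/m)$, the adversary never gives up and the average output is within $1/4$ of $u^*$.*

*Proof.* One draw changes $h$ by a factor of at most $e^{2\lambda\theta}$. Hence $|\xi_i-1|\le3\lambda\theta=1/(4\gamma)$. In particular, the marking probability is at most $1/16$. Since $\mathbb E_0\xi_i=1$, Taylor's theorem gives, conditionally on the past,

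$$\mathbb E\,\xi_i^{-\gamma}=\mathbb E_0\,\xi_i^{1-\gamma}\le1+\gamma^2\chi_i,\qquad\mathbb E\,\xi_i^{-1/2}=\mathbb E_0\,\xi_i^{1/2}\le1-\chi_i/10.\tag{5.1}$$

*The ratios stay large.* During a stint, $L_i^{-\gamma}\cdot\mathbf 1[\text{not yet marked}]$ is a supermartingale, because $(1+\gamma^2\chi_i)(1-\gamma^2\chi_i)\le1$. It reaches $(1-\beta/2)^{-\gamma}\ge m^3$ with probability at most $m^{-3}$. The first reason for giving up therefore has total probability at most $2/m$.

*The tilt pays for the marks.* Let $N_i$ count the round's marks up to machine $i$. Then $Z_i^{-1/2}e^{\lambda\rho N_i/2}$ is a supermartingale within the round. Indeed, by (5.1), each step multiplies its expectation by at most

$$\Big(1-\frac{\chi_i}{10}\Big)\big(1+\gamma^2\lambda\rho\,\chi_i\big)=\Big(1-\frac{\chi_i}{10}\Big)\Big(1+\frac{\chi_i}{10}\Big)\le1.$$

Its final value is $W_t=\Phi(v_t(C[\omega]))\,e^{\lambda\rho N/2}$. We set $W_t=0$ if the adversary gave up before completing the tilt. Lemma 5.5, applied to $g=v_t(C[\omega])-u^*$, gives

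$$\mathbb E[W_t\mid\text{past}]\le e^{1/m}\Phi(u_t(C))+m^3.$$

Retiring the marked machines moves $v_t$ by at most $\rho N$, so afterwards $\Phi(v_t)\le W_t$. If Claim 5.6 succeeds, then $\Phi(u_{t+1}(C^+))\le W_t+2$.

Let $\phi_t$ be the expectation of $\Phi(u_t)$ at the start of round $t$, counted as zero if the adversary has given up. Then $\phi_1=1$ and

$$\phi_{t+1}\le\mathbb EW_t+2\le e^{1/m}\phi_t+m^3+2.$$

Since $R\le m$, all the $\phi_t$ and $\mathbb EW_t$ are at most $m^5$.

By Markov's inequality, a given round has $N>1/\rho$ with probability at most $m^5e^{-\lambda/2}$. Claim 5.6 fails in some round with probability at most $4m^{-2}$. Finally, the probability of finishing without giving up, but farther than $1/4$ from $u^*$, is at most $m^5e^{-\lambda/8}=m^{-3}$. □

### 5.4 Realizing the Attack

*Proof of Proposition 5.2(b).* Give each stint an independent secret *flag*, raised with probability $\beta$. The flags of the first stints are drawn before the execution, and the flagged machines form the initial Byzantine set. Later stints occur only in corruption mode. They take their flags in order from an independent list, and a raised flag causes an adaptive corruption. If all machines start retired, there are no stints and no Byzantine machines.

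A machine makes unbiased draws unless it is fresh and its current flag is raised. In that case, it replaces the density $\xi_i$ of the idealized attack by

$$\frac{L_i\xi_i-(1-\beta)}{L_i-(1-\beta)},\tag{5.2}$$

where $L_i$ is its ratio before the draw. This is a probability density: it has mean $1$, and it is positive because $L_i\ge1-\beta/2$ and $\xi_i>1-\beta/2$. The adversary can compute it from the draws it has seen. Marks, crashes and giving up follow the idealized rules, which do not depend on the flags.

*The execution has the idealized law.* Fix a transcript of draws and marks. Compare with the process that follows the same rules but makes only unbiased draws. Relative to that process, the idealized attack has density $\prod_SL_S$, where $L_S$ is the final ratio of stint $S$.

In the real attack, the factors (5.2) telescope over a flagged stint to $(L_S-1+\beta)/\beta$. An unflagged stint contributes $1$. Averaging over the flags gives

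$$\prod_S\Big((1-\beta)+\beta\cdot\frac{L_S-1+\beta}{\beta}\Big)=\prod_SL_S.$$

The two laws coincide, so Lemma 5.7 applies to the real attack.

It remains to check the budgets. Except with probability $O(1/m)$, at most $\alpha m/2$ first stints are flagged.

*Corruption mode.* There are at most $R/\rho$ later stints. Except with probability $O(1/m)$, at most $2\beta R/\rho$ of them are flagged. No machine is retired, so Claim 5.6 needs at most $2/\theta$ crashes per round. The adversary imitates these by corruptions. The number of adaptive corruptions is at most

$$2\beta R/\rho+2R/\theta=O(R\Lambda^3/\alpha)\le b/2,$$

since $R\le5c\,\alpha b/\Lambda^3$. The total number of Byzantine machines is thus at most $\alpha m$.

*Crash mode.* There are no adaptive corruptions. Suppose first that $\alpha\ge m^{-1/2}$. In each round, at most $1/\rho$ machines cease to be fresh through marks, and at most $2/\rho$ through priced operations. The further crashes in Claim 5.6 affect only retired machines. So at most $K_0=\min\{m,3R/\rho\}$ machines are ever retired or crashed, and the number of crashes is at most

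$$\min\Big\{K_0,\ R\Big(\frac2\theta+\sqrt{6K_0\Lambda}\Big)\Big\}=O\Big(\min\Big\{\frac{R\Lambda^3}{\alpha^2},\ \frac{R^{3/2}\Lambda^2}\alpha,\ R\sqrt m\,\Lambda^2\Big\}\Big).$$

The three expressions correspond to the terms $\alpha^2k$, $(\alpha k)^{2/3}$ and $k/\sqrt m$ of $\mathcal R$. Whichever term is largest, the matching bound is at most $k$ when $c$ is small. If $\alpha<m^{-1/2}$, the third bound still holds, with $K_0=m$, and it is the one needed.

The adversary abandons the attack if it would exceed a budget. This happens with probability $O(1/m)$, which completes the proof. □
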